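\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\res}{\mathcal R}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Random-Plane Inexact-Proximal Method for Stochastic Nonconvex
Constrained Optimization in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulation-based design often requires minimizing a smooth nonconvex
expectation under deterministic convex constraints. Boroun and Jalilzadeh
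showed that $\cO(\epsilon^{-2})$ sample gradients bring the squared
proximal-gradient residual below $\epsilon$, even if proximal maps are
computed inexactly. Under the same smoothness and variance assumptions, we
lower this exponent in every fixed dimension $n$. For $n\ge8$ our method uses
$\tO(\epsilon^{-\alpha_n})$ sample gradients, where
$\alpha_n=2-\frac{8n-12}{n^2+7n-12}$, and a recursive version does better for
$n\le7$. The method searches along random two-dimensional planes and then
encloses the remaining sublevel set in cubes. For $n\ge18$ we prove that no
randomized method has an exponent below $2-\frac{8n-12}{n^2+7n-14}$. This
determines the optimal exponent to within $\min\{0.0014,16n^{-3}\}$.
\end{abstract}

\section{INTRODUCTION}
In the tuning of traffic signals, tariffs or controllers, the number of
decision variables is often moderate, while each observation of the objective
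requires a noisy simulation. The number of observations is then the cost that
matters. Such problems take the form
\begin{equation}\label{p0}
\min_{x\in X}\ f(x)\triangleq\E[F(x,\zeta)]\qquad
\text{s.t.}\quad\phi_i(x)\le0,\quad i=1,\dots,m,
\end{equation}
where $X\subset\R^n$ is convex and compact, $f$ is smooth but need not be
convex, and the $\phi_i$ are deterministic and convex. If $h$ is the indicator
of the feasible set $\Theta$, then \eqref{p0} is an instance of
\begin{equation}\label{p1}
\min_{x\in\R^n}\ g(x)\triangleq f(x)+h(x).
\end{equation}
The map $\prox_{\gamma h}(y)=\arg\min_u\{h(u)+\frac1{2\gamma}\|u-y\|^2\}$ is
available only approximately. With $L$ the Lipschitz constant of $\nabla f$, we
ask how many sample gradients are needed to find $z$ such that
\begin{equation}\label{goal}
\E[\res(z)^2]\le\epsilon,\qquad
\res(z)\triangleq\|z-\prox_{\lambda h}(z-\lambda\nabla f(z))\|,\qquad
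\lambda=\tfrac1{2L}.
\end{equation}

\subsection{Notations}
The norm is Euclidean, $\mathcal B(x,r)$ is a closed ball, $N_X$ is the normal
cone, and $g^*=\min g$. The dimension is fixed. Constants in $\cO$, $\Omega$ and
$\asymp$ may depend on $n$ and on the exponent slack $\eta$ introduced below,
and $\tO$ also hides logarithmic factors. The dyadic cubes of a cube are the
closed cubes obtained from it by repeatedly halving all sides.

\subsection{Related Works}
Building on \cite{gl,srb}, Boroun and Jalilzadeh
\cite[Theorem 1, Corollaries 1 and 3]{bj} obtain \eqref{goal} with
$\cO(\epsilon^{-2})$ sample gradients and $\cO(\epsilon^{-2})$ constraint
gradients. The method of \cite{bdl} reduces the constraint evaluations to
$\cO(\epsilon^{-1})$, and that of \cite{dknm} needs a single projection. Both keep
the exponent $2$ for sample gradients. That exponent is optimal if the
dimension may grow with $1/\epsilon$ \cite{acd}.

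For exact oracles on a cube, Vavasis \cite{vav} improved on gradient descent in
every fixed dimension by a warm start. Bubeck and Mikulincer \cite{bm} and
Hollender and Zampetakis \cite{hz} went further by trapping the gradient flow.
Two recent preprints \cite{new1,new2} show that gradient descent is optimal on
$\R^n$ already in fixed dimension, and \cite{new2} also studies randomization on
the cube. With noisy gradients, comparing the values of $f$ at distant points
is expensive, so exact-oracle bounds do not carry over. We know of no published
bound with an exponent below $2$ in every dimension in our setting.

We use several earlier ideas. Sampling in order to make a sublevel set small
is due to Aldous \cite{ald}, and traps come from \cite{bm,hz}. The Moreau envelope
is used as in \cite{dd}. Lemma~\ref{hit} is a discrete form of the energy
argument for projections of sets \cite{mat}, and our marking rule follows the
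construction of Frostman measures in the same book. The lower bound hides a
descending path, as in \cite{ald,vav,bm}. A recursive hard instance for exact
oracles appears in \cite{new1}.

\subsection{Contributions}
Theorem~\ref{upper} attains \eqref{goal} with the exponent
\begin{equation}\label{alpha}
\alpha_n=\begin{cases}
1,&n\le3,\\[1mm]
1+\dfrac{(n-2)(n-3)}{8n-12},&4\le n\le7,\\[3mm]
2-\dfrac{8n-12}{n^2+7n-12},&n\ge8,
\end{cases}
\end{equation}
up to an arbitrarily small loss when $n\le7$. It covers any convex $h$ with
bounded domain, uses inexact proximal maps, and samples gradients only at
feasible points. Theorem~\ref{lower} shows that for $n\ge18$ no exponent below
\[
\underline\alpha_n=2-\frac{8n-12}{n^2+7n-14}
\]
is possible. The optimal exponent is therefore $2-8/n+68/n^2+\cO(n^{-3})$.

\begin{center}\small
\begin{tabular}{|l|c|c|c|c|c|c|c|}\hline
$n$&$\le3$&4&6&8&18&30&100\\\hline
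\cite{bj,bdl,dknm}&2&2&2&2&2&2&2\\\hline
Upper bound&1&1.1&1.3333&1.5185&1.69863&1.79235&1.92627\\\hline
Lower bound&1&1&1&1&1.69725&1.79197&1.92626\\\hline
\end{tabular}
\end{center}

The two exponents do not coincide exactly, and a wider gap remains for
$4\le n\le17$. Our constants grow quickly with $n$. The results concern oracle
complexity, and we make no claim about practical performance.

After the assumptions, Section~\ref{conv} analyzes the method for \eqref{p1},
Section~\ref{con} specializes it to \eqref{p0}, and Section~\ref{low} proves the
lower bound.

\subsection{Assumptions and Definitions}
\begin{definition}
A point is a \emph{$\rho$-approximate solution} of a proximal problem if its
proximal objective value exceeds the minimum by at most $\rho$.
\end{definition}

We need two standard facts.

\begin{lemma}[see \cite{dd}]\label{moreau}
Let $\nabla f$ be $1$-Lipschitz and $h$ be proper, closed and convex. Then
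$x\mapsto g(x)+\|x-y\|^2$ is $1$-strongly convex. Its minimizer $P(y)$ is
$2$-Lipschitz in $y$, and its minimum value $\varphi(y)$ satisfies
$\nabla\varphi(y)=2(y-P(y))$.
\end{lemma}

\begin{lemma}[see \cite{ny}]\label{median}
Take $k$ independent estimates of a vector, each with error at most $\delta$
with probability at least $3/4$. With probability at least $1-e^{-k/8}$, some
estimate is within $2\delta$ of more than half of them, and every such estimate
has error at most $3\delta$.
\end{lemma}

\begin{assumption}\label{a1}
\begin{itemize}
\item[(i)] The function $h$ is proper, closed and convex, and can be evaluated on
its domain. The domain has diameter at most $D$ and contains a known point
$x^\circ$.
\item[(ii)] The gradient $\nabla f$ is $L$-Lipschitz.
\item[(iii)] A \emph{call} at $x\in\dom h$ returns $\nabla F(x,\zeta)$ for a fresh
sample $\zeta$. It has mean $\nabla f(x)$, and
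$\E\|\nabla F(x,\zeta)-\nabla f(x)\|^2\le\tau^2$.
\end{itemize}
\end{assumption}
A bounded domain is equivalent to the bounded proximal map assumed in
\cite{bj}. Evaluating $h$ is trivial for \eqref{p0}.

\section{CONVERGENCE ANALYSIS}\label{conv}
We first treat \eqref{p1} with an abstract inner algorithm.
Section~\ref{con} supplies one for \eqref{p0}.

\begin{assumption}\label{a2}
Given $y$, $\gamma>0$ and $\rho>0$, an algorithm $\mathcal M$ returns a
$\rho$-approximate solution of the problem defining $\prox_{\gamma h}(y)$.
\end{assumption}

\begin{remark}\label{scale}
We measure lengths in units of $\sqrt\epsilon$ and values in units of
$L\epsilon$. Then $L=\epsilon=1$, while $D$ and $\tau$ become $D/\sqrt\epsilon$ and
$\tau/(L\sqrt\epsilon)$. In these units we assume $D\ge1$ and put
$\sigma=1+D+\tau$.

Each random step below fails with conditional probability at most $\sigma^{-A}$,
where the constant $A$ affects only constant factors in the cost. There are
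polynomially many such steps, so for large $A$ all succeed with probability at
least $1-1/(2\sigma^2)$. We argue on this event. If the stated budget is exceeded,
the method stops and returns $x^\circ$.
\end{remark}

The method works with the envelope $\varphi$, which is estimated as follows.

\begin{lemma}\label{est}
Let $\delta=\Omega(1)$ and $\delta=\cO(\sigma^2)$.
\begin{itemize}
\item[(a)] With $\tO(\sigma^2/\delta)$ calls one finds $\hat P(y)\in\dom h$ such that
$g(\hat P(y))+\|\hat P(y)-y\|^2\le\varphi(y)+\delta$. In particular
$\|\hat P(y)-P(y)\|^2\le2\delta$.
\item[(b)] With $\tO(\sigma^2(\delta+\|y-y'\|^2)/\delta^2)$ calls one estimates
$\varphi(y)-\varphi(y')$ within $\delta$.
\item[(c)] Let $Q$ be a cube of side $2^jr$, where $r^2=(j+1)\delta$, and let the
points of a finite set $S\subset Q$ be presented adaptively. Let
$\mathcal N(S,\ell)$ count the dyadic cubes of side $\ell$ that meet $S$. Up to a
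common additive constant, $\varphi$ can be estimated on $S$ within $r^2$ using
$\tO(\sigma^2r^{-4}\mathcal C(S))$ calls, where
\[
\mathcal C(S)=r^2|S|+\max_{\ell\ge r}\ell^2\mathcal N(S,\ell).
\]
\end{itemize}
\end{lemma}
\begin{proof}
(a) Put $s=f+\|\cdot-y\|^2$ and $G=s+h$. At $x\in\dom h$, mini-batches and
Lemma~\ref{median} give $v$ with $\|v-\nabla s(x)\|^2\le\delta/64$, using
$\tO(\sigma^2/\delta)$ calls. Let
\[
G_x(u)=s(x)+\langle v,u-x\rangle+2\|u-x\|^2+h(u).
\]
Since $s$ is $1$-strongly convex and $3$-smooth, Young's inequality gives
\[
G(u)-\delta/128\le G_x(u)\le G(u)+2\|u-x\|^2+\delta/128.
\]
Use $\mathcal M$ to find a $\delta/64$-approximate minimizer $x^+$ of $G_x$. Then
$G(x^+)\le G(u)+2\|u-x\|^2+\delta/32$ for all $u$. The choice $u=P(y)$ bounds the gap
after one step by $2D^2+\delta/32$. The choice $u=x+(P(y)-x)/8$ gives
\[
G(x^+)-\varphi(y)\le\tfrac{15}{16}\,(G(x)-\varphi(y))+\delta/32.
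\]
Hence $\cO(\log\sigma)$ steps from $x^\circ$ suffice.

(b) Compute $u=\hat P(y)$ and $u'=\hat P(y')$ with accuracy $\delta/4$. It remains
to estimate $f(u)-f(u')$ within $\delta/2$. Here
$d^2\triangleq\|u-u'\|^2=\cO(\delta+\|y-y'\|^2)$. Integrate $\nabla f$ along
$[u',u]\subset\dom h$ by a Riemann sum with $B$ nodes and one call per node. The
bias is at most $d^2/B$ and the variance is at most $\tau^2d^2/B$. Take
$B=\cO(1+\sigma^2d^2/\delta^2)$ and apply Lemma~\ref{median}.

(c) Join each point of $S$ to the center of a dyadic cube of side $r$ containing
it, and each center to the center of the parent cube. When an edge of this tree
is first needed, estimate its increment within $\delta$ by (b). A path to the root
has $j+1$ edges. An edge at scale $\ell\ge r$ costs $\tO(\sigma^2\ell^2/r^4)$.
\end{proof}

By (c), an entire plane section of $Q$ costs only logarithmically more than
comparing two distant points. This is why we sample planes.

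From now on, $\Phi$ is $\varphi$ plus a known convex quadratic, and $\nabla\Phi$ is
$\Lambda$-Lipschitz with $\Lambda=\cO(1)$. For a constant tolerance $c_0>0$, we call
$x$ \emph{stationary} if $\|\nabla\Phi(x)\|\le c_0$.

\begin{definition}
A known closed set $W\ni x$ is a \emph{trap} for $x$ if $\Phi>\Phi(x)$ on
$\partial W$. A point $x'$ is \emph{admissible} if $x'\in W$ and
$\Phi(x')\le\Phi(x)$. Each of the following tasks must return an admissible $x'$
and report which alternative holds.
\begin{itemize}
\item $\mathrm{Descend}(x,W,t)$: $x'$ is stationary, or $\Phi(x')\le\Phi(x)-t$.
\item $\mathrm{Escape}(x,W,R)$: $x'$ is stationary, or $\|x'-x\|\ge R$.
\end{itemize}
We call $\nu\in(0,1]$ \emph{attainable} if, for every such $\Phi$ and $c_0$ and for
$1\le t=\cO(\sigma^2)$, Descend can be performed with $\tO(\sigma^2t^\nu)$ calls.
\end{definition}

The space $\R^n$ is a trap, and a trap for $x$ is a trap for every admissible
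point. We repeatedly use that
\begin{equation}\label{conn}
\text{a connected subset of $\{\Phi\le\Phi(x)\}$ that meets $W$ lies in $W$.}
\end{equation}

\begin{remark}\label{gd}
The value $\nu=1$ is attainable. By Lemma~\ref{est}(a), compute $v$ within $c_0/4$ of
$\nabla\Phi$. Stop if $\|v\|\le c_0/2$, and otherwise move by $-v/(2\Lambda)$. For
$0\le a\le1/(2\Lambda)$ we have $\Phi(x-av)\le\Phi(x)-a\|v\|^2/4$. So each step gains
$\Omega(1)$ and stays in $W$.

The same iteration performs Escape in $\cO(1)$ steps when $R=\cO(1)$. Indeed, either
$\|\nabla\Phi(x)\|$ is so large that the first step has length at least $R$, or $\Phi$
varies by $\cO(1)$ on $\mathcal B(x,R)$.
\end{remark}

Let $n\ge3$, let $\nu$ be attainable, and set
\[
b=b(\nu)=\frac12+\frac{(1+\nu)(2n-3)}{n(n-1)}.
\]
For $R$ above a sufficiently large constant, let $Q$ be the cube of side $4R$
centered at $x$. Choose $r\asymp R^{1/(2b)}$ with $4R/r$ a power of two, and put
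$t=r^2$ and $K=\lfloor(R/r)^{n/(2n-3)}/(4\sqrt n)\rfloor$. Then
\begin{equation}\label{par}
(R/r)^n\asymp K^{2n-3},\qquad K^{n-1}\asymp t^{1+\nu},\qquad\sqrt n\,Kr\le R/4.
\end{equation}
Dyadic cubes of side $r$ are \emph{cells}, and their corners are \emph{vertices}.
The \emph{quota} of a dyadic cube of side $\ell\ge r$ is $(\ell/r)^{n-2}$. A family of
cells is \emph{sparse} if no dyadic cube contains more of them than its quota.

A \emph{random plane} is $\{y:\pi(y-x)=w\}$. Here $\pi:\R^n\to\R^{n-2}$ consists of
$n-2$ rows of a uniformly random orthogonal matrix, and $w$ is independent and
uniform in $\mathcal B(0,2R)$.

Suppose $\Phi$ has been estimated within $t$ on $\{x\}\cup S$. Then
$\mathrm{Select}(x,S)$ returns the point of $S\cap W$ with the least estimate if that
estimate is more than $2t$ below the estimate at $x$. Otherwise it returns $x$. The
result $x'$ is admissible, and
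\begin{equation}\label{sel}
\Phi(x')\le\Phi(y)+4t\qquad\text{for all }y\in S\cap W.
\end{equation}
Finally, put $C_0=(n+8)\Lambda$ and $C_1=2C_0+9$.

\begin{algorithm}[Random-plane method for $\mathrm{Escape}(x,W,R)$]\label{alg}
For bounded $R$, use Remark~\ref{gd}. Otherwise perform the steps below. All
estimates are within $t$ and come from Lemma~\ref{est}(c). If Descend reports a
stationary point, return it at once. Do the same with $x_2$ or a low vertex if its
distance from $x$ is at least $R$.
\begin{enumerate}
\item[(1)] Draw $\lceil C(R/(Kr))^{n-2}\log^2\sigma\rceil$ random planes, with $C$ a large
constant. Place a square grid of spacing $r$ on each, and let $S_1$ be the grid
points in $Q$. Set $x_1=\mathrm{Select}(x,S_1)$.
\item[(2)] Set $x_2=\mathrm{Descend}(x_1,W,C_1t)$.
\item[(3)] Mark a cell containing $x_2$. Whenever the marked cells in a dyadic cube
reach its quota, \emph{enclose} the cube, that is, estimate $\Phi$ at all vertices on
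its boundary. Such a vertex is \emph{low} if it lies in $W$ and its estimate exceeds
that of $x_2$ by at most $(C_0+2)t$. Let $U$ be the union of the enclosed cubes. While
some cell not contained in $U$ has a low vertex, mark one such cell.
\item[(4)] Let $S_2$ be the vertices evaluated in (3). Set
$x_3=\mathrm{Select}(x_2,S_2)$ and $x_4=\mathrm{Descend}(x_3,W\cap U,C_1t)$.
\item[(5)] Choose an enclosed cube $Q'\ni x_4$ and return
$\mathrm{Escape}(x_4,W\cap Q',R/2)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{hit}
Fix a sparse family of $N$ cells. For the $i$-th cell, fix a point
$c_i\in\mathcal B(x,R+2r)$ within $2r$ of it. A random plane meets
$\bigcup_i\mathcal B(c_i,r)$ with probability $\Omega(N(r/R)^{n-2}/\log(R/r))$.
\end{lemma}
\begin{proof}
The plane meets ball $i$ exactly when $\|\pi(c_i-x)-w\|\le r$. Given $\pi$, this has
probability $p=(r/(2R))^{n-2}$. If it also meets ball $j$, then
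$\|\pi(c_i-c_j)\|\le2r$. The first $n-2$ coordinates of a uniform unit vector in $\R^n$
are uniform in the unit ball. So both balls are met with probability at most
$p\min\{1,(2r/\|c_i-c_j\|)^{n-2}\}$.

By sparsity, $\cO((\ell/r)^{n-2})$ centers lie within distance $\ell\ge r$ of $c_i$.
Let $Z$ be the number of balls met. Summing over dyadic distances gives
$\E Z^2=\cO(Np\log(R/r))$, while $\E Z=Np$. Now use
$\mathbb P(Z>0)\ge(\E Z)^2/\E Z^2$.
\end{proof}

The next lemma is the core of the analysis.

\begin{lemma}\label{main}
Let $n\ge3$ and let $\nu$ be attainable. For $1\le R=\cO(\sigma^{2b})$,
Algorithm~\ref{alg} performs Escape with $\tO(\sigma^2R^{\nu/b})$ calls. If $b\ge1$,
then $\nu/b$ is attainable.
\end{lemma}
\begin{proof}
\emph{Fewer than $K^{n-2}$ cells are marked.}
No cell is marked inside a cube that is already enclosed, so the marked cells form
a sparse family. Each contains $x_2$ or a low vertex $y$, and such a point satisfies
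\begin{equation}\label{lowv}
y\in W,\qquad\Phi(y)\le\Phi(x_2)+(C_0+4)t\le\Phi(x_1)-(C_0+5)t.
\end{equation}
In particular, the points returned early are admissible.

Let $u$ be the least level for which some sparse family of $K^{n-2}$ cells has a
point $y_i\in W\cap\mathcal B(x,R)$ with $\Phi(y_i)\le u$ in each cell. If there is no
such level, the claim holds. Otherwise fix these points, which do not depend on the
planes. Put $c_i=y_i-2r\omega_i$, where $\omega_i$ is a unit vector with
$\nabla\Phi(y_i)=\|\nabla\Phi(y_i)\|\omega_i$. The ball $\mathcal B(c_i,2r)$ contains
$y_i$, and on it $\langle\nabla\Phi(y_i),\cdot-y_i\rangle\le0$. Hence on this ball
$\Phi\le u+8\Lambda t\le u+C_0t$.

By Lemma~\ref{hit}, except with probability $\sigma^{-A}$, some plane of step (1) meets
some $\mathcal B(c_i,r)$. Then $S_1$ meets $\mathcal B(c_i,2r)$. If $K^{n-2}$ cells were
marked, \eqref{lowv} would give $u\le\Phi(x_1)-(C_0+5)t$. The ball would lie in $W$ by
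\eqref{conn}, and \eqref{sel} would give $\Phi(x_1)\le u+(C_0+4)t$, a contradiction.

It follows that enclosed cubes have side less than $Kr$, and that at most
$K^{n-2}(r/\ell)^{n-2}$ of them have side $\ell$. By \eqref{par}, they lie in the
interior of $Q$.

\emph{The new sets are traps.}
Let $y\in W$ lie on the boundary of an enclosed cube, with $\Phi(y)\le\Phi(x_2)$. The
smallest face of the cell grid containing $y$ lies on that boundary, and it has a
vertex $v$ with $\langle\nabla\Phi(y),v-y\rangle\le0$. On $[y,v]$ we have
$\Phi\le\Phi(y)+n\Lambda t/2\le\Phi(x)$. Thus, by \eqref{conn},
\begin{equation}\label{vert}
v\in S_2\cap W,\qquad\Phi(v)\le\Phi(y)+C_0t.
\end{equation}
So $v$ is low. It is a vertex of every cell containing $y$, and hence at the end of
step (3) all these cells lie in $U$. Therefore $y\notin\partial U$. This shows that
$W\cap U$ is a trap for $x_2$, and so for $x_3$.

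If some $y\in W\cap\partial Q'$ had $\Phi(y)\le\Phi(x_4)$, then \eqref{vert} would give
$\Phi(v)\le\Phi(x_3)-(C_1-C_0)t$, contradicting \eqref{sel}. So $W\cap Q'$ is a trap for
$x_4$. Its diameter is at most $R/4$, so step (5) returns a stationary point.

\emph{Cost.}
Each plane contributes $\cO(R^2)$ to $\mathcal C(S_1)$. By \eqref{par},
\[
\mathcal C(S_1)=\tO\big(R^2(R/(Kr))^{n-2}\big)=\tO(K^{n-1}t).
\]
We prove the same bound for $S_2$. For $\ell\ge Kr$, counting all dyadic cubes gives
$\ell^2\mathcal N(S_2,\ell)\le\ell^2(4R/\ell)^n=\cO(K^{n-1}t)$.

Now let $r\le\ell<Kr$. Let $Y$ consist of $x_2$ and the boundaries of the enclosed
cubes of side at least $\ell$. Summing over their sides $\ell'<Kr$ and using $n\ge3$,
\[
\mathcal N(Y,\ell)
=\cO\Big(1+\sum_{\ell'}K^{n-2}(r/\ell')^{n-2}(\ell'/\ell)^{n-1}\Big)
=\cO(K^{n-1}t/\ell^2).
\]
The case $\ell=r$ also gives $|S_2|=\cO(K^{n-1})$.

Let $V$ be the union of the enclosed cubes of side less than $\ell$. Their diameters
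sum to $\tO(K^{n-2}r)$. Every marked cell contains $x_2$ or touches the boundary of a
cube enclosed earlier. By induction, every component of $V$ meets $Y$. So if $y\in V$
and $\dist(y,Y)>\ell$, the small cubes meeting $\mathcal B(y,\ell)$ have diameters
summing to at least $\ell$. Choose one such $y$ in each dyadic cube of side $\ell$ that
contains one. Each small cube meets $\cO(1)$ of the resulting balls. Therefore
\[
\mathcal N(V,\ell)=\cO(\mathcal N(Y,\ell))+\tO(K^{n-2}r/\ell)=\tO(K^{n-1}t/\ell^2).
\]
Since $S_2\subset Y\cup V$, we get $\mathcal C(S_2)=\tO(K^{n-1}t)$.

By Lemma~\ref{est}(c) and \eqref{par}, the estimates cost
$\tO(\sigma^2K^{n-1}/t)=\tO(\sigma^2t^\nu)$, as do the two descents. Since
$t\asymp R^{1/b}$ and step (5) halves $R$, the first assertion follows.

\emph{From Escape to Descend.}
Let $b\ge1$ and let a required drop $t$ be given. Put $R=4t/c_0$ and
$\Phi^+=\Phi+\frac{c_0}{4R}\|\cdot-x\|^2$. The set $W$ remains a trap for $\Phi^+$. Run
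Escape on $\Phi^+$ with tolerance $c_0/2$. If $\|x'-x\|\ge R$, admissibility gives
$\Phi(x')\le\Phi(x)-t$. Otherwise $\|\nabla\Phi(x')\|\le c_0/2+c_0/2$.
\end{proof}

We now state the rate in the original units.

\begin{theorem}\label{upper}
Let Assumptions \ref{a1} and \ref{a2} hold, let $0<\epsilon\le D^2$, and define
$\alpha_n$ by \eqref{alpha}. Let $\eta=0$ if $n\ge8$, and let $\eta>0$ be arbitrary
otherwise. One can find $z\in\dom h$ with $\E[\res(z)^2]\le\epsilon$ using at most
\[
\tO\left(\Big(1+\frac{\tau^2}{L^2D^2}\Big)
\Big(\frac{D^2}{\epsilon}\Big)^{\alpha_n+\eta}\right)
\]
sample gradients and at most as many runs of $\mathcal M$. Every proximal error
requested is $\Omega(L\epsilon)$.
\end{theorem}
\begin{proof}
Use the units of Remark~\ref{scale}. If $n<3$, append coordinates that $h$ fixes at
zero. Let $x_0=\hat P(x^\circ)$ with $\delta=1$. Then
$\varphi(x_0)\le g(x_0)\le g^*+D^2+1$. Since $\varphi(y)\ge g^*+\dist(y,\dom h)^2$, every
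$y$ with $\varphi(y)\le\varphi(x_0)$ satisfies $\|y-x_0\|<3D$. Hence
$\mathrm{Escape}(x_0,\R^n,3D)$, with $\Phi=\varphi$ and $c_0=1/4$, returns $y$ with
$\|y-P(y)\|\le1/8$.

Output $z=\hat P(y)$ with $\|z-P(y)\|\le1/8$. We have
$P(y)=\prox_{h/2}(y-\nabla f(P(y))/2)$, and the proximal map is nonexpansive. So
\[
\res(z)\le\|z-y\|+\tfrac32\|z-P(y)\|<\tfrac12.
\]
On the failure event $\res(z)\le D\le\sigma$. Thus $\E[\res(z)^2]\le1/4+1/2$.

With $\nu=1$, Lemma~\ref{main} gives the cost $\tO(\sigma^2D^{1/b(1)})$, and
\[
1+\frac1{2b(1)}=2-\frac{8n-12}{n^2+7n-12}.
\]
For $3\le n\le7$, the solution of $b(\nu)=1$ is $\nu^*=\frac{(n-2)(n-3)}{4n-6}<1$. The map
$\nu\mapsto\nu/b(\nu)$ is increasing, fixes $\nu^*$, and is less than $\nu$ for
$\nu>\nu^*$. Its iterates from $1$ therefore decrease to $\nu^*$, and all are attainable
by Lemma~\ref{main}. Finitely many iterations give the cost
$\tO(\sigma^2D^{\nu^*+2\eta})$. Undoing the scaling proves the bound.

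Each run of $\mathcal M$ in Lemma~\ref{est}(a) follows at least one call and has scaled
error $\Omega(1)$.
\end{proof}

For comparison, \cite{bj} bounds the next quantity by $\cO(1/T)$ with $\cO(T^2)$ sample
gradients.

\begin{corollary}
Fix an instance. With $T^2$ sample gradients one can find $z$ such that
\[
\E[\|\hat y-z\|^2+\|\hat y^r-z\|^2]=\tO(T^{-2/(\alpha_n+\eta)}).
\]
Here $\hat y^r=\prox_{\lambda h}(z-\lambda\nabla f(z))$, and $\hat y$ is any
$\cO(T^{-2})$-approximate solution of the same proximal problem.
\end{corollary}
\begin{proof}
A $\rho$-approximate solution has $\|\hat y-\hat y^r\|^2\le2\lambda\rho$. So the sum is at
most $3\res(z)^2+4\lambda\rho$, and Theorem~\ref{upper} applies.
\end{proof}

\subsection{Constrained Optimization}\label{con}
For \eqref{p0}, a $\rho$-approximate proximal solution must be feasible. As in
\cite{bj}, suppose that we can project onto $X$ and know a point $x^\circ$ in its
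relative interior with $\phi_i(x^\circ)<0$ for all $i$. Then $\Theta$ contains a ball
about $x^\circ$ in the affine hull of $X$. We treat this hull and the radius $r_\circ>0$
as problem data.

\begin{corollary}
For a fixed instance of \eqref{p0} satisfying Assumption~\ref{a1}, one can find
$z\in\Theta$ with $\E[\res(z)^2]\le\epsilon$ using $\tO(\epsilon^{-\alpha_n-\eta})$ sample
gradients, constraint evaluations and projections onto $X$ in total. All gradients
are sampled in $\Theta$, and the $\phi_i$ need not be smooth.
\end{corollary}
\begin{proof}
The projection onto $X$, or a subgradient of a violated constraint, separates an
infeasible point from $\Theta$. Consider a convex objective with variation $V$ on
$\Theta$. The ellipsoid method in the affine hull returns a feasible $\rho$-minimizer
after $\cO(n^2\log(2+VD/(\rho r_\circ)))$ separation queries \cite[Chapter 5]{bn}. Take it
as $\mathcal M$. On the success event $V/\rho$ is polynomial in $1/\epsilon$, so
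Theorem~\ref{upper} gives the claim.
\end{proof}

This improves both counts in \cite{bj}. If only constraint evaluations are counted,
the bound of \cite{bdl} is smaller.

\section{LOWER BOUND}\label{low}
In every dimension $\Omega(1/\epsilon)$ calls are needed. Indeed, take
$F=\frac12\|x\|^2-\zeta x_1$ on a ball, with $\zeta$ normal of variance $1$ and mean
$\pm5\sqrt\epsilon$. Then \eqref{goal} identifies the sign with probability at least
$21/25$.

For $n\ge18$ we construct a harder example. A descending path passes through wide
rooms, whose gentle walls are hidden by the noise. Each room has a narrow exit, and
its location is revealed by a smaller copy of the construction.

\paragraph{Scales.}
Fix an integer $J$, on which constants may depend, and let $r_0\to\infty$. Define
\[
t_k=r_k^2,\quad K_k=r_k^{4/(n+1)},\quad r_{k+1}=r_k/K_k,\quad
R_{k+1}=r_kK_k,\quad\kappa_k=t_k/R_k,
\]
and $\sigma=R_0=R_1K_0^{(n-1)/(n-2)}$. We drop the index $k$ and write a prime for
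$k+1$. For $k\ge1$ one has $R/R'=K^{(n+5)/(n-3)}$. Also $r\ge K^{4.75}$. Hence at every
level
\begin{equation}\label{sc}
\begin{gathered}
t^2=K^{n+1},\qquad t'=t/K^2=(t/R')^2,\qquad K^{\frac{n-1}{n-2}}\le R/R'\le K^{1.6},\\
\kappa=o(r'),\qquad\kappa'=o(\kappa),\qquad\kappa'R'/R=t'/R\to\infty.
\end{gathered}
\end{equation}
Let $\psi(\xi)$ equal $1$ for $\xi\le0$, $\cos^2(\pi\xi/2)$ on $[0,1]$, and $0$ for
$\xi\ge1$. On $[0,1]$ we have $|\psi'(\xi)|\asymp\min\{\xi,1-\xi\}$. All smooth
transitions below are rescalings of fixed monotone profiles that are constant near
their ends. Write points as $(v,z)\in\R^{n-1}\times\R$, with
$v=(a,y)\in\R\times\R^{n-2}$.

A \emph{passage} from $v_1$ to $v_2$ over an interval $I$ of the last coordinate is the
following random curve. Draw $z_1$ and $z_2$ uniformly from the second and fourth
fifths of $I$. Run parallel to the last axis at $v_1$ until $z_1$, go straight to
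$(v_2,z_2)$, and continue parallel to the axis. Round the two corners by arcs of radius
$4r$. We always have $r=o(|I|)$. If $d$ is the distance to this curve, then $\psi(d/r)$
has an $\cO(r^{-2})$-Lipschitz gradient.

\paragraph{Modules.}
A level-$k$ \emph{module} is a random function $H$ on $\R^{n-1}\times[0,R]$, with an
\emph{exit} $e$ uniform in $\mathcal B(0,R)\subset\R^{n-1}$. It vanishes for
$\|v\|\ge4R$ and satisfies
\begin{equation}\label{ends}
H=(3t+2\kappa z)\psi(\|v\|/r)\ \text{ near }z=0,\qquad
H=(3t+2\kappa z)\psi(\|v-e\|/r)\ \text{ near }z=R.
\end{equation}
Its part on $z\ge R/2$ is the \emph{tail}, and the rest is independent of $e$.

At level $J$, let $H=(3t+2\kappa z)\psi(d/r)$. Here $d$ is the distance to the curve that
follows the axis $v=0$ and then a passage from $0$ to $e$ over $[R/2,R]$. For $k<J$ the
module is built in three steps.

\emph{(i) A deterministic band.}
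In the $(a,z)$-plane, join $(0,0)$ to $(0,R/2)$ by a zigzag in $|a|\le R$ that begins and
ends vertically. It consists of \emph{ramps} of length $\asymp R$, which rise by
$\kappa'/\kappa$ per unit length and are separated by vertical segments of length $CR'$.
Smooth the corners at a scale proportional to $R'$. By \eqref{sc}, a ramp rises by
$\asymp R\kappa'/\kappa\ge R'$. So we can fit $\asymp\kappa/\kappa'$ ramps, of total length
$\asymp K^2R'$.

Let $s$ be arclength and $u$ the signed normal distance, with $u=a$ at both ends. With
suitable constants the curvature is at most $1/(40R')$, and $(u,s)$ are coordinates on
$|u|\le20R'$. The coordinate map and its inverse have first derivatives $\cO(1)$ and
second derivatives $\cO(1/R')$. On ramps the map is an isometry.

Let $\beta(s)$ be $\kappa$ times the height of the curve, so that
$\kappa'\le\dot\beta\le\kappa$. Put $w=(u,y)$ and
$\chi=\psi(|u|/(10R')-1)\,\psi(\|y\|/R-2)$. For $z\le R/2$, define
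\[
H=\chi\cdot(\kappa z-\beta(s))+V(w,s)
\]
on the band and $H=0$ elsewhere. The first term vanishes near both ends of the band.

\emph{(ii) The function $V$.}
Choose $M\asymp K^2$ disjoint \emph{slots} $[s_j-2R',s_j+8R']$ on the ramps, in increasing
order. Let $b_1=0$, and let $b_2,\dots,b_{M+1}$ be uniform in
$[-R',R']\times\mathcal B(0,R)$. Let $H_1,\dots,H_M$ be level-$(k+1)$ modules with exits
$e_j$. All these choices are independent. In slot $j$ write $\xi=s-s_j$.

The \emph{center curve} is $w=b_j$ from the previous slot (or the start of the band)
until $\xi=0$. It is $w=b_j+e_j$ for $R'\le\xi\le3R'$, and then follows a passage to
$b_{j+1}$ over $3R'\le\xi\le8R'$. After the last slot it stays at $b_{M+1}$. Let $d$ be the
distance to the current portion of this curve in the coordinates $(w,s)$.

Let $\mu=\vartheta(\xi/R')(3t'+2\kappa'\xi)$ in the slots and $\mu=0$ elsewhere. Here
$\vartheta$ is a smooth cutoff that equals $1$ on $[-1,2]$ and is supported in
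$(-3/2,5/2)$. Then $\Delta\triangleq3t+2\beta-\mu\asymp t$, and $\Delta$ is constant for
$-R'\le\xi\le2R'$. Put
\[
V=\Delta\,A+B,\qquad A=\psi(d/r),\qquad B=\mu\,\psi(d/r'),
\]
with the three exceptions below, in which
$A_\varrho=\psi\big((\|w-b_j\|-5(\varrho-r))/\varrho\big)$.
\begin{itemize}
\item \emph{Opening}, $-R'\le\xi\le0$: $A=A_{\varrho(s)}$, where $\varrho$ rises smoothly from
$r$ to $R'$.
\item \emph{Interior}, $0\le\xi\le R'$: $A=A_{R'}$ and $B=H_j(w-b_j,\xi)$.
\item \emph{Closing}, $R'\le\xi\le2R'$: $A=(1-\theta)A_{R'}+\theta\psi(d/r)$, where
$\theta(s)$ rises smoothly from $0$ to $1$.
\end{itemize}
Note that $A_{R'}=1$ on $\|w-b_j\|\le4R'$, that $A_\varrho=0$ on $\|w-b_j\|\ge6\varrho$, and
that $\chi=1$ on the support of $V$.

\emph{(iii) The tail.}
For $z\ge R/2$, let $H=(3t+2\kappa z)\psi(d/r)$, where $d$ is the distance to a passage from
$b_{M+1}$ to an independent exit $e$ over $[R/2,R]$.

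\begin{lemma}\label{geom}
For large $r_0$, every module has an $\cO(1)$-Lipschitz gradient, and $G=\kappa z-H$
satisfies $\|\nabla G\|\ge1$.
\end{lemma}
\begin{proof}
We use downward induction on $k$. The formulas agree near their interfaces, by
\eqref{ends} and the choice of transitions. The first two derivatives of $A$ are
$\cO(1/r)$ and $\cO(1/r^2)$ almost everywhere. In the opening this uses
$|\psi'|=\cO(\|w-b_j\|/\varrho)$. The first two derivatives of $\Delta$, of $\mu$ and of
$\chi\cdot(\kappa z-\beta)$ are $\cO(\kappa)$ and $\cO(\kappa/R')$. Together with
$\Delta=\cO(r^2)$, $\mu=\cO(r'^2)$ and \eqref{sc}, this proves smoothness.

Off the band, $\|\nabla G\|=\kappa$ for $z\le R/2$. On the band and outside the support of
$V$, we have $G=(1-\chi)\kappa z+\chi\beta$. The curvature bound gives
$\partial_s(\kappa z)\ge\dot\beta/2$, and $\chi$ does not depend on $s$. So
$\partial_sG\ge\kappa'/2\to\infty$.

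On the rest of the band $G=\beta-V$. Suppose that $\|\nabla G\|<1$, so that the gradient in
band coordinates is $\cO(1)$.

\emph{Outside the three exceptions.}
Here $\nabla G=\Xi\,\nabla s+N\,\nabla d$, where
\[
\Xi=\dot\beta-(2\dot\beta-\dot\mu)\psi(d/r)-\dot\mu\,\psi(d/r')=\cO(\kappa)
\]
and $N=\Omega(\min\{d,r-d\})$ for $d\le r$. Thus $N=\cO(\kappa)=o(r')$, so either $d=o(r')$ or
$d\ge r-o(r')$. Since $\dot\mu=\cO(\kappa')$, both cases give $|\Xi|=(1+o(1))\dot\beta$. The
unit tangent at the nearest point of the center curve is orthogonal to $\nabla d$ and has
$s$-component $\Omega(R'/R)$. The derivative of $G$ along it therefore has size
$\Omega(\kappa'R'/R)\to\infty$, a contradiction. With $\beta=\kappa z$ and $\mu=0$, the same
argument covers tails and level $J$.

\emph{Interior.}
If $\|w-b_j\|\le4R'$, then $G$ is $\kappa'\xi-H_j$ plus a constant, and the induction
hypothesis applies. Otherwise $\partial_sG=\kappa'$.

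\emph{Opening and closing.}
The $w$-gradients of the summands of $V$ have the same direction or disjoint supports,
so each is $\cO(1)$. Since $\mu\ge t'$, either $d=\cO(1)$ or $d\ge r'-\cO(1)$. Moreover,
\[
\partial_sG=\kappa'\big(1-2\psi(d/r')\big)-\Delta\,\partial_sA.
\]
In the opening, $|\Delta\,\partial_sA|=\cO(\Delta\|\nabla_wA\|)=\cO(1)$. In the closing,
$-\Delta\,\partial_sA=\Delta\dot\theta\,(A_{R'}-\psi(d/r))$ is nonnegative, and it is $\cO(1)$
when $d=\cO(1)$. So $\partial_sG\le-\kappa'/2$ if $d=\cO(1)$, and $\partial_sG\ge\kappa'/2$
otherwise. Both are contradictions.
\end{proof}

\paragraph{Noise.}
We split a module into \emph{pieces} and give each a \emph{visibility} $p$.
\begin{itemize}
\item The term $\chi\cdot(\kappa z-\beta)$ and the terms containing $\psi(d/r)$ have
$p=t/\sigma^2$.
\item The terms containing $A_\varrho$ have $p=t^2/(\varrho\sigma)^2$. For $\varrho=R'$ this is
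$t'/\sigma^2$.
\item The term $\mu\psi(d/r')$ has $p=t'/\sigma^2$. Each $H_j$ is split recursively.
\end{itemize}
All visibilities in a level-$k$ module are at most $t/\sigma^2\le1$.

Let $\zeta$ be uniform on $[0,1]$, and let $q$ be a fixed smooth density supported in
$[0,1]$. The noisy module replaces each piece $Y$ by $Yq(\zeta/p)/p$. Visibilities match at
the interfaces, so the noisy module is continuously differentiable, with mean $H$ and
mean gradient $\nabla H$. The gradient of a noisy piece has second moment
\[
\cO\big((\|\nabla Y\|^2+Y^2\|\nabla\log p\|^2)/p\big)=\cO(\sigma^2),
\]
because a piece containing $A_\varrho$ has $\|\nabla Y\|+|Y|\,\|\nabla\log p\|=\cO(t/\varrho)$,
and the others have constant $p$ and gradient $\cO(\sigma\sqrt p)$. Each point lies in
$\cO(1)$ pieces.

A call \emph{touches} a piece if its point is in the support and $\zeta\le p$. Untouched
pieces contribute nothing to the answer. Define
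\[
T_J=\lfloor\sigma^2/(8t_J)\rfloor,\qquad
T_k=\lfloor M_k/2\rfloor T_{k+1}\asymp\sigma^2t_k/t_J^2.
\]

\begin{lemma}\label{info}
Let $r_0$ be large. Suppose each call reveals $\zeta$ and the value and gradient of a noisy
level-$k$ module. Then any randomized algorithm touches the tail within $T_k$ calls with
probability at most $1/8$.
\end{lemma}
\begin{proof}
For $k=J$, use a union bound on the events $\zeta\le t_J/\sigma^2$. Let $k<J$.

\emph{Room $j$} consists of the pieces of $V$ in the opening of slot $j$, the terms
containing $A_{R'}$ in that slot, and $H_j$ without its tail. \emph{Link $j$} consists of
the tail of $H_j$ and the remaining pieces of $V$ from the closing of slot $j$ to the next
opening, or to the end of the band. The pieces before room 1 and the term containing
$\chi$ are deterministic.

Consider a modified run with epochs $j=1,\dots,M-1$. In epoch $j$, the answers omit all
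rooms and links of index greater than $j$, as well as the tail of $H$. The epoch ends
when a call touches link $j$, or after $T_{k+1}$ calls.

Condition on the history before epoch $j$ and on all random choices up to $b_j$. The
module $H_j$ and all later choices still have their original law. The calls of the
epoch form an initial segment of the $T_{k+1}$ \emph{virtual calls} that would be made if
link $j$ were omitted too. The virtual calls are independent of $e_j$, of the passage in
slot $j$, and of all later choices. Each $\zeta$ is independent of its query point.

We use one geometric observation. If a point is within $\cO(r)$ of a segment, then one
endpoint is within $\cO(r)$ of a line through that point and the other endpoint.

\emph{Touching link $j$.}
The algorithm could simulate all other retained pieces itself. By induction, the
virtual calls therefore touch the tail of $H_j$ with probability at most $1/8$.

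Touching the rest of the link requires $\zeta\le t/\sigma^2$ and a point within $\cO(r)$ of
the unrounded center curve. For its axial portions this proximity has probability
$\cO((r/R')^{n-1})$, because $e_j$ and $b_{j+1}$ have densities $\cO(R'^{1-n})$. The
endpoints of the slanted portion are independent. One is uniform on a set of diameter
$\cO(R')$ and volume $\asymp R'^n$. The other is uniform on a set of diameter $\cO(R)$ and
volume $\asymp R'^2R^{n-2}$. So the observation gives the same bound. By \eqref{sc}, the
total over the virtual calls is
\[
\cO\big(T_{k+1}\,t\sigma^{-2}K^{1-n}\big)=\cO\big(t^2K^{-n-1}/t_J^2\big)=\cO(t_J^{-2}).
\]
Each epoch thus has full length with conditional probability at least $3/4$. By Azuma's
inequality, at least $M/2$ epochs have full length with probability $1-o(1)$.

\emph{Touching an omitted piece.}
The coordinates $(a,z)$ of a virtual call leave only $\cO(1)$ candidate rooms and links.
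Let $i>j$. Touching room $i$ or the tail of $H_i$ requires $\zeta\le t^2/(\varrho\sigma)^2$
and that $y$ be within $6\varrho$ of the $y$-part of $b_i$. Here $\varrho\in[r,R']$ is
determined by $s$. The probability is
\begin{equation}\label{far}
\cO\big(t^2(\varrho\sigma)^{-2}(\varrho/R)^{n-2}\big)
=\cO\big(t'\sigma^{-2}(R'/R)^{n-2}\big).
\end{equation}
Touching any other omitted piece requires $\zeta\le t/\sigma^2$ and that $y$ be within
$\cO(r)$ of the $y$-projection of $[b_i+e_i,b_{i+1}]$ or of $[b_{M+1},e]$. The projected
endpoints are independent, have norm at most $2R$, and have densities $\cO(R^{2-n})$. By
the observation, the probability is $\cO(t\sigma^{-2}(r/R)^{n-3})$. This is within the
bound \eqref{far}, because $K^{5-n}R/R'\le1$.

Summing \eqref{far} over at most $MT_{k+1}$ virtual calls and using \eqref{sc} gives
$\cO(tt'K^{1-n}/t_J^2)=\cO(t_J^{-2})$.

Hence, with probability $1-o(1)$, the modified run lasts at least $T_k$ calls and touches
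no omitted piece. On this event it equals the true run, which then does not touch the
tail.
\end{proof}

\begin{theorem}\label{lower}
Let $n\ge18$ and $\eta>0$, and let $\epsilon$ be sufficiently small. Every randomized method
that guarantees \eqref{goal} on all instances of \eqref{p0} satisfying
Assumption~\ref{a1} with $L=D=\tau=1$ needs at least
$\epsilon^{-\underline\alpha_n+\eta}$ calls in the worst case. This holds even if
projections are exact and free, calls are allowed anywhere in $\R^n$, and each call also
returns $F(x,\zeta)$.
\end{theorem}
\begin{proof}
Take a level-$0$ module and extend it to all $z$ by \eqref{ends}. In the factor
$3t+2\kappa z$, replace $z$ by a smooth truncation at scale $R$ that equals $z$ on $[-R,R]$.
Let $\varrho(z)$ rise smoothly from $0$ to $4R$ over $[-R,0]$, and put
\[
f=\kappa z-H-t\,\psi\Big(\frac{\|v\|-\varrho(z)}{8R}\Big),\qquad
\Theta=X=\mathcal B(0,4R)\times[-R,R].
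\]
Define $F$ by using the noisy module. Then $\nabla f$ is $\cO(1)$-Lipschitz and the variance
is $\cO(R^2)$. Calls with $z<0$ reveal nothing about the module, and a call with $z>R$ can
be answered from one at $(v,R)$.

We claim that every $x\in X$ with $\dist(0,\nabla f(x)+N_X(x))<1$ is within $\cO(1)$ of
$(e,R)$. On the lateral boundary $\nabla_vf$ is a nonnegative multiple of $v$. So the normal
cone can reduce the norm only on the faces $z=\pm R$. For $z\ge0$ the last term of $f$ is
constant on $X$, and Lemma~\ref{geom} excludes $0\le z<R$.

For $z<0$ and for $z=R$, the argument used for an opening leaves two cases:
\[
\|v-c\|=\cO(1)\ \text{ and }\ \partial_zf\le-\kappa/2,\qquad\text{or}\qquad
\|v-c\|\ge r-\cO(1)\ \text{ and }\ \partial_zf\ge\kappa/2.
\]
Here $c=0$ for $z<0$ and $c=e$ for $z=R$. This excludes $-R<z<0$, and at $z=R$ it leaves only
the first case. At $z=-R$ it leaves only the second. But there the last term of $f$ gives
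$\|\nabla_vf\|=\Omega(tr/R^2)=\Omega(rK^{-4-2/(n-2)})\to\infty$. The claim follows.

Now use $F(CRx,\zeta)/(C^3R^2)$ on $X/(CR)$. For a large constant $C$, this instance satisfies
Assumption~\ref{a1} with $L=D=\tau=1$. Choose $r_0$ so that $R=1/(7C^2\sqrt\epsilon)$.

If a method guarantees \eqref{goal}, then its output has $\res\le2\sqrt\epsilon$ with
probability at least $3/4$. By the optimality condition of the projection, the
projected-gradient step from such an output has normal-cone residual at most
$6\sqrt\epsilon$. In the unscaled problem this residual is at most $6/7$. By the claim, the
unscaled output is within $\cO(1)$ of $(e,R)$.

On the other hand, a run of $T_0$ calls that does not touch the tail equals the run with the
tail omitted, which is independent of $e$. By Lemma~\ref{info}, the method locates $e$ with
probability at most $1/8+\cO(R^{1-n})<3/4$. So more than $T_0\asymp R_0^2t_0/t_J^2$ calls are
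needed.

Finally,
\[
R_0=t_0^{\frac12+\frac{4n-6}{(n+1)(n-2)}},\qquad
t_J=t_0^{\left(\frac{n-3}{n+1}\right)^J}.
\]
The first identity gives $R_0^2t_0\asymp\epsilon^{-\underline\alpha_n}$. By the second,
$t_J^2\le\epsilon^{-\eta/2}$ once $J$ is large.
\end{proof}

\end{document}
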